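# The Value of a Faster Reaction in a Game of Calculus of Variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the zero-sum game with payoff $\int_0^1 (f'^2-g'^2-a\sin(f-g))\,dt$ when the players watch each other, $f$ with lag $\delta$ and $g$ with lag $\varepsilon\ge\delta$. The upper and lower values in mixed strategies are determined up to $o(a)$ whenever $a\to\infty$ and $a\delta^2\to0$. If also $a\varepsilon\to\infty$, only the ratio of the lags matters, and the faster player gains $a\sin\big(\frac\pi2\frac{\varepsilon-\delta}{\varepsilon+\delta}\big)+o(a)$. The gain is exactly zero when $a\varepsilon\le\pi$, and it never exceeds $40/\delta^2$. Lastly, the sine is replaced by other odd functions. In suitable ranges of the lags, periodic functions lead to a quantile, and the arctangent leads to a lottery in the reaction speeds.

## 1 Introduction

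Boyer, Luo and Penmetsa [3] introduced a game built on the functional
$$S(f,g)=\int_0^1\Big(f'(t)^2-g'(t)^2-a\sin\big(f(t)-g(t)\big)\Big)\,dt,\qquad a\ge0 .$$
Two players, $f$ and $g$, each pick a function starting at $0$, and $f$ pays $S$ to $g$. They showed that the parabola
$$F(t)=\frac a4\,t(2-t)$$
is a Nash equilibrium for $a\le\pi^3/4$, and they found mixed equilibria numerically for larger $a$.

In [3], both functions are chosen unseen. Suppose instead that they are drawn in real time, that $f$ sees $g$ with lag $\delta$, and that $g$ sees $f$ with lag $\varepsilon$. The payoff is antisymmetric, so any advantage must come from the lags. We ask: **how much is a faster reaction worth?**

The answer is expressed by the function
$$\Phi(a,\delta,\varepsilon)=\int_0^{\theta}\Big(a\cos y-\frac{\pi+2|y|}{\max(\delta,\varepsilon)}\Big)_+dy,\qquad \theta=\frac\pi2\cdot\frac{\delta-\varepsilon}{\delta+\varepsilon},\tag{1}$$
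where the integral is signed and $z_+=\max(z,0)$. Say that $f$ is the faster player, so $\delta\le\varepsilon$. There are three regimes.

- If $a\varepsilon\le\pi$, speed is worth nothing, and the parabola is still played in equilibrium. The constant $\pi$ is sharp as $\varepsilon\to0$ (Theorem 1).
- If $a\to\infty$ and $a\delta^2\to0$, the upper and lower values are both $\Phi+o(a)$. If also $a\varepsilon\to\infty$, they are $a\sin\theta+o(a)$ (Theorem 2). In this range, a player who reacts twice as fast gains $a/2+o(a)$.
- For every $a$, the faster player gains at most $40/\delta^2$. This order is attained when $a\delta^2\ge1$ and $\varepsilon\ge1000\delta$ (Theorem 3).

Theorem 2 is the main result. The gain in it comes entirely from randomizing, because every pure strategy can be held to $S=0$. Theorems 4 and 5 treat the variations of the game proposed in [3].

Games with a lag for each player go back to Scarf and Shapley [8], in discrete time. The device of shifting one player's clock, so that the two lags add, comes from that setting. In differential games, a vanishing delay is often used to define mixed strategies, as in [4], and linear-quadratic games with two fixed delays are studied in [10]. In finance, vanishing delay leads to volatility control [6], and constraints on a second derivative appear as gamma constraints [5]. We have not found the question above, or the formulas answering it, in earlier work.

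## 2 Rules of the Game

Let $H$ be the Hilbert space of absolutely continuous functions on $[0,1]$ with $f(0)=0$ and $f'\in L^2$. We drop the requirement $f'(1)=0$ of [3]. It is a natural boundary condition, and the functions satisfying it are dense in $H$. We call $\int f'^2$ the *effort* of $f$. Throughout, $\delta,\varepsilon\in(0,1]$ and
$$L=\delta+\varepsilon,\qquad M=\max(\delta,\varepsilon).$$

A *pure strategy with lag $\delta$* is a Borel map $A:H\to H$ such that, for every $t\in[0,1]$, the restriction of $Ag$ to $[0,\min(t+\delta,1)]$ depends only on the restriction of $g$ to $[0,t]$. Player $f$ uses a strategy $A$ with lag $\delta$, and player $g$ uses a strategy $B$ with lag $\varepsilon$. The equations $f=Ag$, $g=Bf$ have a unique solution, found in time steps of length $\min(\delta,\varepsilon)$. The game of [3] is the case $\delta=\varepsilon=1$.

A *mixed strategy* is a jointly measurable random choice of a pure strategy, made privately. It is *admissible* if the expectation of the positive part of its owner's loss is bounded over all pure replies. Bounded expected effort is enough for this. The upper and lower values are
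$$V^+=\inf_{A\text{ admissible}}\ \sup_{B\text{ pure}}\mathbb E S,\qquad V^-=\sup_{B\text{ admissible}}\ \inf_{A\text{ pure}}\mathbb E S .$$
When two admissible strategies meet, $S$ is integrable, so Fubini's theorem gives $V^-\le V^+$. Playing the zero function shows that $|V^\pm|\le a$. Also, $V^+$ is nonincreasing in $\varepsilon$. Exchanging the players gives
$$V^-(a,\delta,\varepsilon)=-V^+(a,\varepsilon,\delta).\tag{2}$$
It will therefore be enough to construct good strategies for $f$.

We use the same definitions when $\sin$ is replaced by a Borel function $\phi$ with $|\phi|\le1$. Identity (2) holds whenever $\phi$ is odd.

## 3 Calculus of Variations

This section is motivation only, and no proof depends on it.

Suppose the rest of the game is worth $W(t,x)$ when the gap $f(t)-g(t)$ equals $x$. Since
$$f'^2-g'^2+W_x(f'-g')=\big(f'+\tfrac12W_x\big)^2-\big(g'+\tfrac12W_x\big)^2,$$
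both players want to move at speed $-W_x/2$. Without lags, this gives $W=-a(1-t)\sin x$, and both draw the parabola $F$.

With lags, $f$ can add a random displacement $\pm\sigma$ during the time $\varepsilon$ in which he is not seen. This costs $\sigma^2/\varepsilon$ and changes $W$ by $\sigma^2W_{xx}/2$ on average. Player $g$ has the same option with $\delta$. So we expect
$$-2/\varepsilon\le W_{xx}\le 2/\delta .$$

When $aL$ is large, one of these bounds should be active everywhere. The lower bound is active on the arc where $f$ is doing badly, and the upper bound on the rest of the circle. Since $W_{xx}$ has mean zero, the lengths of the arcs are in the ratio $\varepsilon:\delta$. The gap is randomized until it reaches a point where the arcs meet, and there $-\sin x=\sin\theta$.

## 4 Two Lemmas

### 4.1 Estimating the gap

Player $f$ does not know the gap, but he does know $y=f(t)-g(t-\delta)$. He will act on a worst-case estimate, as in minimax control [2]. The estimate comes from a sup-convolution [7].

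**Lemma 1.** Let $p>\delta$ and $q\ge0$. Let $w:\mathbb R\to\mathbb R$ be bounded, with Lipschitz derivative and $-2/q\le w''\le2/p$ almost everywhere. (The lower bound is void if $q=0$.) Put
$$U(y)=\max_x\Big(w(x)-\frac{(y-x)^2}{\delta}\Big)\ge w(y).$$
The maximizer $X(y)$ is unique. With $b(y)=(y-X(y))/\delta$, the following hold.

1. $X$ is $\frac p{p-\delta}$-Lipschitz, $b$ is bounded, $U'=-2b$, and $-\frac1{p-\delta}\le b'\le\frac1{q+\delta}$.
2. If $q>0$ and $w''=-2/q$ within distance $r$ of $X(y)$, then $U''=-2/(q+\delta)$ within distance $r$ of $y$.
3. If $\tilde w$ is another such function, then
$$\tilde U-U\le(\tilde w-w)\circ\tilde X,\qquad |\tilde X-X|\le\frac{p}{p-\delta}\cdot\frac\delta2\,\sup|\tilde w'-w'| .$$

**Proof:** The expression being maximized is strictly concave in $x$. So $X$ is the inverse of $\Psi(x)=x-\frac\delta2w'(x)$, and $1-\delta/p\le\Psi'\le1+\delta/q$. Hence $\frac q{q+\delta}\le X'\le\frac p{p-\delta}$. We have $b=-\frac12w'\circ X$, which is bounded, and $b'=(1-X')/\delta$. Differentiating $U$ gives $U'=-2b$. This proves part 1.

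Where $w''=-2/q$, we have $\Psi'=1+\delta/q\ge1$, which gives part 2.

For part 3, use $\tilde X(y)$ as a competitor in the definition of $U(y)$. Then compare $X(y)=\tilde X(\tilde\Psi(X(y)))$ with $\tilde X(y)=\tilde X(\Psi(X(y)))$. ∎

### 4.2 A strategy that tosses coins

For the rest of the paper, put
$$\eta=(aL^2)^{1/4},\qquad p=\delta+\eta L,\qquad q=(\varepsilon-\eta L)_+ .$$
Then $p+q\ge L$, with equality if $q>0$, and
$$\Big|\frac p{p+q}-\frac\delta L\Big|\le\eta.\tag{3}$$

**Lemma 2.** Consider the game with a 1-Lipschitz function $\phi:\mathbb R\to[-1,1]$, not necessarily odd. Let $a\ge1$ and $\eta\le1/2$. Suppose that $W:[0,1]\times\mathbb R\to\mathbb R$ has these properties.

- **(i)** Each $W(t,\cdot)$ satisfies the hypotheses of Lemma 1, and $W(1,\cdot)\ge0$.
- **(ii)** $W$ and $W_x$ are $a$-Lipschitz in $t$.
- **(iii)** For each $t$ there is an open set $G_t$, empty if $q=0$, on which $W_{xx}(t,\cdot)=-2/q$. For $x\notin G_t$ and $t'>t$,
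$$W(t',x)-W(t,x)\le a(t'-t)\,\phi(x).$$

Then $V^+\le W(0,0)+30\,a\eta$.

**Proof:** Note that $L\le\eta^2$. Let $t_j=\delta+jL$ and $N=\lfloor(1-\delta)/L\rfloor$. The intervals $I_j=[t_j,t_{j+1}]$, $0\le j<N$, will be called blocks. Let $U_j,X_j,b_j$ be given by Lemma 1 for $W_j=W(t_j,\cdot)$. Since $p-\delta=\eta L$ and $q+\delta\ge(1-\eta)L$, that lemma and (ii) give
$$\operatorname{Lip}X_j\le\frac2\eta,\qquad \operatorname{Lip}b_j\le\frac1{\eta L},\qquad |X_{j+1}-X_j|\le\eta^3,\qquad |b_{j+1}-b_j|\le\frac{\eta^3}L.\tag{4}$$

*Step 1: the strategy.* On $[0,\delta]$, player $f$ moves at the speed $c=-W_0'(0)/2$. At time $t_j$ he knows
$$Y_j=f(t_j)-g(t_j-\delta),\qquad x_j=X_j(Y_j).$$
If $(x_j-4\eta,x_j+4\eta)\subset G_{t_j}$, he puts $\sigma_j=\sqrt{2\eta^3}$, and we say that he *tosses*. Otherwise he puts $\sigma_j=0$. In both cases $\sigma_j\le\eta$.

Let $\xi_0,\xi_1,\dots$ be independent fair signs. On $I_j$ he solves
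$$y_j'(t)=b_j(y_j(t))-g'(t-\delta),\qquad y_j(t_j)=Y_j,$$
and plays
$$f'(t)=b_j(y_j(t))+\sigma_j\xi_j/L .$$
Thus $Y_{j+1}=y_j(t_{j+1})+\sigma_j\xi_j$. After $t_N$ he stands still. This strategy has lag $\delta$ and bounded speed, so it is admissible.

*Step 2: accounting.* Fix a pure strategy of $g$, and write $x(t)=f(t)-g(t)$. The sign $\xi_j$ cannot affect $g$ before the time $t_j+\varepsilon=t_{j+1}-\delta$. So $\sigma_j$ and the whole path $y_j$ are independent of $\xi_j$. Moreover, on $I_j$,
$$b_j(y_j)^2-g'(t-\delta)^2=2b_j(y_j)y_j'-y_j'^2=-\frac d{dt}U_j(y_j)-y_j'^2 .$$
Define
$$D_j=\int_{I_j}y_j'^2\,dt,\qquad R_j=(U_{j+1}-U_j)(Y_{j+1})-a\int_{I_j}\phi(x(t))\,dt,$$
$$J_j=\frac{U_j(y+\sigma_j)+U_j(y-\sigma_j)}2-U_j(y)+\frac{\sigma_j^2}L\quad\text{at } y=y_j(t_{j+1}).$$
Averaging over $\xi_j$, we obtain
$$\mathbb E\int_{I_j}\Big(f'(t)^2-g'(t-\delta)^2-a\phi(x(t))\Big)dt=\mathbb E\big[U_j(Y_j)-U_{j+1}(Y_{j+1})+J_j+R_j-D_j\big].\tag{5}$$
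By Lemma 1(3) and (ii), we always have $R_j\le2aL$. Put $d_j=\sqrt{LD_j}$, so that $\int_{I_j}|y_j'|\le d_j$.

*Step 3: blocks with a toss.* We claim that
$$J_j+R_j\le D_j/2.\tag{6}$$
If $d_j\le3\eta$, the points $y_j(t_{j+1})\pm\sigma_j$ lie within $4\eta$ of $Y_j$. In that range $U_j''=-2/((1-\eta)L)$, by Lemma 1(2). So
$$J_j\le-\eta\sigma_j^2/L=-2\eta^4/L=-2aL,$$
and (6) follows. If $d_j>3\eta$, we use only $U_j''\le2/(\eta L)$. Then
$$J_j+R_j\le\frac{2\eta^2+2\eta^3+2\eta^4}L\le\frac{4\eta^2}L\le\frac{D_j}2 .$$

*Step 4: blocks without a toss.* Here $J_j=0$. Suppose that $j\le N-2$, and put $e=\eta^3+(d_j+d_{j+1})/\eta$.

The paths $y_j$ and $y_{j+1}$ join into one absolutely continuous path $y$ on $I_j\cup I_{j+1}$. Write $b(s)=b_i(y_i(s))$ on $I_i$. By (4), on these two blocks,
$$|y(s)-Y_j|\le e,\qquad |b(s)-b_j(Y_j)|\le e/L .$$
For $t\in I_j$ we have $y(t)=f(t)-g(t-\delta)$. Since $g'(s-\delta)=b(s)-y'(s)$,
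$$x(t)=y(t)-\int_t^{t+\delta}g'(s-\delta)\,ds=y(t+\delta)-\int_t^{t+\delta}b(s)\,ds .$$
Comparing this with $x_j=Y_j-\delta b_j(Y_j)$ gives $|x(t)-x_j|\le2e$. By (4), also $|x_{j+1}-x_j|\le2e$.

As there was no toss, some $x^*\notin G_{t_j}$ has $|x^*-x_j|<4\eta$. The function $W_{j+1}-W_j$ is $aL$-Lipschitz by (ii), and it is at most $aL\phi(x^*)$ at $x^*$ by (iii). So Lemma 1(3) gives
$$R_j\le(W_{j+1}-W_j)(x_{j+1})-a\int_{I_j}\phi(x(t))\,dt\le aL(8\eta+4e).$$
The inequality of arithmetic and geometric means gives $4aLd_i/\eta\le D_i/4+16aL\eta^2$. Therefore
$$R_j\le25\,aL\eta+\tfrac14(D_j+D_{j+1}).\tag{7}$$

*Step 5: adding up.* Sum (5) over $j$, using (6) and (7). If the last block has no toss, use $R_{N-1}\le2aL$ for it. Each $D_j$ ends up with a negative coefficient, so these terms can be dropped.

The time outside the blocks is at most $2L$, and the effort of $g$ omitted from (5) only lowers $S$. Hence
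$$\mathbb ES\le\delta c^2+U_0(Y_0)-\mathbb E\,U_N(Y_N)+25a\eta+4aL .$$
Now $Y_0=\delta c$, so $X_0(Y_0)=0$ and
$$\delta c^2+U_0(Y_0)=W(\delta,0)\le W(0,0)+aL .$$
Also $U_N\ge W_N\ge-aL$. Since $6aL\le3a\eta$, the lemma follows. ∎

## 5 When $a$ is small

**Theorem 1.** Let $k=\sqrt{a/\pi}$.

**(a)** Suppose that
$$kM+\arctan\big(k(1-M)\big)\le\pi/2,\tag{8}$$
which holds in particular if $aM\le\pi$. Then $V^\pm=0$, and there is a pure Nash equilibrium in which both players draw $F$.

**(b)** If $aM(1-\frac34M)>\pi$, there is no pure Nash equilibrium.

For $M=1$, condition (8) is the bound $a\le\pi^3/4$ of [3]. For small $M$, the two parts locate the threshold at $\pi/M+O(1)$.

**Proof of (a):** To see that $aM\le\pi$ suffices, put $\vartheta=\sqrt M$, so that $k\le1/\vartheta$. Then (8) follows from $(1-\vartheta^2)/\vartheta\le\cot\vartheta$.

We will find a pure strategy with lag $M$ that ensures $S\le0$ and answers $F$ with $F$. When both players use it, we have the required equilibrium.

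As in [3], we use the inequality $x-\sin x\le x^2/\pi$. To check it, note that $\sin x-x+x^2/\pi$ is symmetric about $\pi/2$, vanishes at $0$, decreases for $x\le0$, and increases on $[0,\pi/2]$.

Write $f=F+u$, $g=F+v$, $x=u-v$ and $P(t)=k^2(1-t)$. Integrating by parts twice,
$$S=\int_0^1\big(u'^2-v'^2+a(x-\sin x)\big)\le\int_0^1\big(u'^2-v'^2+k^2x^2\big)=\|u'+Px\|^2-\|\nu\|^2,$$
where $\nu=v'+Px$ and the norms are in $L^2[0,1]$.

Define a Volterra operator by $T\psi=Py$, where $y'=Py+\psi$ and $y(0)=0$. Since $x'=Px+u'-\nu$, we have
$$u'+Px=(I+T)u'-T\nu.\tag{9}$$

We claim that the compression of $T$ to any interval $[s,s']\subset[0,1]$ of length $M$ has norm at most $1$. If $\psi$ is supported there, then $y(s)=0$, and
$$\int_s^{s'}\big(\psi^2-(Py)^2\big)=\int_s^{s'}\big(y'^2-k^2y^2\big)-k^2(1-s')\,y(s')^2 .$$
When (8) is strict, the function $\rho(t)=k\tan\big(k(s'-t)+\arctan(k(1-s'))\big)$ is finite on $[s,s']$. It satisfies $\rho'=-k^2-\rho^2$, so the right side equals $\int_s^{s'}(y'-\rho y)^2\ge0$. The case of equality in (8) follows by continuity in $k$.

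Now we use Arveson's distance formula [1]. Let $E_t$ be multiplication by the indicator of $(-\infty,t]$ on $L^2(\mathbb R)$. Call an operator $C$ *causal* if $E_tC(I-E_t)=0$ for all $t$. The formula says that a bounded operator $K$ lies at distance $\sup_t\|E_tK(I-E_t)\|$ from the causal operators. The distance is attained, by weak compactness.

Extend $T$ by zero, and apply the formula to $(K\psi)(t)=(T\psi)(t+M)$. Shifting back, we get an operator $Z$ on $L^2[0,1]$ with $\|Z-T\|\le1$, such that $Z\nu$ on $[0,t+M]$ depends only on $\nu$ on $[0,t]$.

Player $f$ now plays $u'=(I+T)^{-1}Z\nu$. Since $(I+T)^{-1}$ is causal, this equation can be solved in steps of length $M$. It defines a bounded linear map $v\mapsto u$ with lag $M$. By (9),
$$S\le\|(Z-T)\nu\|^2-\|\nu\|^2\le0 .\qquad∎$$

**Proof of (b):** Given a pure strategy $B$ and any $x\in H$, the equation $f=Bf+x$ can be solved in steps. So $f$ can produce any gap he likes against $B$. Taking $x=0$, and arguing in the same way for $g$, we see that a pure equilibrium has payoff $0$.

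Assume by symmetry that $M=\varepsilon$, and let $B$ be the equilibrium strategy of $g$. Against it, $f$ produces the gap $x_c(t)=c\min(t/M,1)$. The number $g(M)$ does not depend on $c$, and
$$0\le S=\frac{c^2+2c\,g(M)}M-a\int_0^1\sin x_c\,dt\qquad\text{for all }c .$$
The right side vanishes at $c=0$, so its derivative vanishes there too. Therefore $S=c^2/M+a\int_0^1(x_c-\sin x_c)\,dt$. Taking $c=-\pi$ gives
$$aM\Big(1-\big(\tfrac12+\tfrac2{\pi^2}\big)M\Big)\le\pi .$$
Since $\frac12+\frac2{\pi^2}<\frac34$, this contradicts the hypothesis. ∎

## 6 When $a$ is large

**Theorem 2.** For all $a\ge1$ and all lags,
$$|V^\pm-\Phi(a,\delta,\varepsilon)|\le40\,a\,(aL^2)^{1/4}.\tag{10}$$
There is also an absolute constant $C$ such that
$$|V^\pm-\Phi(a,\delta,\varepsilon)|\le Ca\Big(\big(a\min(\delta,\varepsilon)^2\big)^{1/5}+a^{-1/6}\Big).\tag{11}$$
In particular, if $a\min(\delta,\varepsilon)^2\to0$ and $a\max(\delta,\varepsilon)\to\infty$, then
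$$\frac{V^\pm}a=\sin\Big(\frac\pi2\cdot\frac{\delta-\varepsilon}{\delta+\varepsilon}\Big)+o(1).$$

### 6.1 An explicit function $W$

Let $r=\pi q/(p+q)$. For $s\ge0$ and $y,z\in[0,\pi]$, define
$$m(s,y)=\min\Big\{\frac{2y}q,\ s\sin y,\ \frac{2(\pi-y)}p\Big\},\qquad w(s,z)=s\cos r+\int_z^r m(s,y)\,dy .$$
The first entry of the minimum is omitted if $q=0$. Extend $w$ to be even and $2\pi$-periodic in $z$. Since $m$ vanishes at $0$ and $\pi$, the extension has a Lipschitz derivative in $z$. Put
$$W(t,x)=w\big(a(1-t),\,x+\pi/2\big).$$
We check the conditions of Lemma 2 for $\phi=\sin$.

The first and third entries of the minimum cross at $y=r$, and $y/\sin y$ is increasing. So there are numbers $0\le r_1(s)\le r\le r_2(s)\le\pi$ such that $m$ equals its first, second and third entry on $(0,r_1)$, $(r_1,r_2)$ and $(r_2,\pi)$, respectively. The function $r_1$ is nondecreasing.

On the middle interval,
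$$s\cos y\le\frac{s\sin y}y\le\frac2q,\qquad -s\cos y\le\frac{s\sin y}{\pi-y}\le\frac2p .$$
Thus $-2/q\le w_{zz}\le2/p$. Since $w(0,\cdot)=0$, condition (i) holds.

Next, $m_s$ equals $\sin y$ on the middle interval and $0$ elsewhere, almost everywhere. Integrating in $y$ gives
$$w_s(s,z)=\cos\hat z,$$
where $\hat z$ is the point of $[r_1(s),r_2(s)]$ nearest to $z\in[0,\pi]$. Both $|w_s|$ and $|w_{zs}|$ are at most $1$, so (ii) holds.

Finally, let $s=a(1-t)$, and let $G_t$ be the set of $x$ for which $x+\pi/2$ is at distance less than $r_1(s)$ from $2\pi\mathbb Z$. There $W_{xx}=-2/q$. If $r_1(s)\le z\le\pi$ and $s'\le s$, then $z\ge r_1(s')$, so $w_s(s',z)\ge\cos z$. Since $\cos(x+\pi/2)=-\sin x$, this gives (iii).

Using $a\cos r=-\int_{\pi/2}^ra\sin y\,dy$, we find that
$$W(0,0)=-\int_{\pi/2}^r\big(a\sin y-m(a,y)\big)\,dy=\Phi(a,p,q).$$

### 6.2 Proof of Theorem 2

Both $|V^\pm|$ and $|\Phi|$ are at most $a$, so in proving (10) we may assume that $\eta\le1/2$. Lemma 2 then gives $V^+\le\Phi(a,p,q)+30a\eta$.

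Now replace $(p,q)$ by $(\delta,\varepsilon)$ in (1). By (3), the limit of integration moves by at most $\pi\eta$. The two denominators are at least $L/2$ and differ by at most $\eta L$, so the integrand changes by at most $2a\eta$. Therefore
$$V^+\le\Phi(a,\delta,\varepsilon)+(30+2\pi)a\eta .$$
Since $\Phi$ is antisymmetric in the lags, (2) gives the matching lower bound for $V^-$. With $V^-\le V^+$, this proves (10).

Directly from (1),
$$|\Phi-a\sin\theta|\le\pi^2/M.\tag{12}$$

For (11), assume by symmetry that $\delta\le\varepsilon$, and put
$$\tau=\max\big((a\delta^2)^{1/5},a^{-1/6}\big),\qquad \varepsilon_0=\tau^2a^{-1/2}.$$
We may assume that $\tau\le1$, and then $\delta\le\varepsilon_0\le1$. If $\varepsilon\le\varepsilon_0$, then $aL^2\le4\tau^4$, and (10) gives (11).

Suppose that $\varepsilon>\varepsilon_0$. We have $\delta^2/\varepsilon_0^2\le\tau$ and $1/\varepsilon_0\le a\tau$. So (12) shows that $\Phi(a,\delta,\varepsilon')=-a+O(a\tau)$ for every $\varepsilon'\ge\varepsilon_0$. By monotonicity and (10),
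$$-a\le V^\pm(a,\delta,\varepsilon)\le V^+(a,\delta,\varepsilon_0)\le-a+O(a\tau).$$
This proves (11). The last statement of the theorem follows from (11) and (12). ∎

## 7 When $a$ is very large

If the lags stay fixed while $a$ grows, each player can afford to hide his position on the circle completely. The value then stays bounded.

**Theorem 3.** **(a)** For all $a\ge0$ and all lags,
$$-40/\delta^2\le V^-\le V^+\le40/\varepsilon^2 .$$

**(b)** If $a\delta^2\ge1$ and $\varepsilon\ge1000\delta$, then $V^+\le-1/(60\delta^2)$.

**Proof of (a):** Fix $h\le\varepsilon/2$, and let $S_h$ be the payoff on $[0,h]$. We first need a random function $\tilde f$ with finite expected effort such that $\mathbb ES_h(\tilde f,g)\le0$ for every fixed $g$.

Take a dense sequence $g_1=0,g_2,\dots$ in $H$. The antisymmetric matrix game $S_h(g_i,g_j)$, $i,j\le n$, has an optimal mixture $\mu_n$ and value $0$. Testing against $g_1$ shows that $\mu_n$ has expected effort at most $ah$ on $[0,h]$. So the $\mu_n$ are tight on $C[0,h]$. Effort is lower semicontinuous and the sine term is bounded and continuous, so a weak limit point works against every $g_i$. By density it works against every $g$.

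Let $\Theta_0,\Theta_1,\dots$ be independent and uniform on $[-\pi,\pi]$, and independent of $\tilde f$. Use the blocks $I_j=[jh,(j+1)h]\cap[0,1]$. Player $f$ draws the random function $f_0$ that equals $\tilde f+\zeta$ on $I_0$, where $\zeta(t)=\Theta_0t/h$, and has slope $\Theta_j/h$ on $I_j$ for $j\ge1$.

Fix a pure strategy of $g$. On $I_0$ the function $g$ is not random, and $\zeta$ has mean zero. Hence
$$\mathbb ES_h(\tilde f+\zeta,g)=\mathbb ES_h(\tilde f,g-\zeta)+2\,\mathbb E\int_0^h\zeta'^2\le\frac{2\pi^2}{3h}.$$
On $I_j$ with $j\ge1$, the function $g$ depends only on $f$ up to time $(j-1)h$. It is therefore independent of $\Theta_{j-1}$, so the gap is uniform modulo $2\pi$ and the sine term has mean zero. The expected effort of $f$ on this block is at most $\pi^2/(3h)$.

In total, $\mathbb ES\le\pi^2/h^2$. Taking $h=\varepsilon/2$ and using (2) proves (a). ∎

**Proof of (b):** Take $n=\lfloor\varepsilon/(2\delta)\rfloor\ge500$ and $h=n\delta$. We add spot checks to the strategy above. Each complete block with $j\ge1$ is checked independently with probability $\beta=1/(6a\delta^2)\le1/6$. On the other blocks, $f'=f_0'$.

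A checked block is divided into $n$ steps of length $\delta$. On each step $[s,s+\delta]$ except the last, $f$ moves at constant speed to the nearest point congruent to $g(s-\delta)+\pi/2$ modulo $2\pi$. On the last step he moves to the nearest point congruent to $f_0(s+\delta)$. This strategy has lag $\delta$ and bounded expected effort.

Put $K_j=\int_{I_j}g'^2$. We may assume that $\mathbb EK_j<\infty$, since otherwise $\mathbb ES=-\infty$. On each of the steps $3,\dots,n-1$ of a checked block, the effort of $f$ is at most $\int_{s-2\delta}^{s-\delta}g'^2$. On such a step the gap is within $\int_{s-2\delta}^{s+\delta}|g'|$ of $\pi/2$ modulo $2\pi$, so
$$\sin(f-g)\ge1-\frac{3\delta}2\int_{s-2\delta}^{s+\delta}g'^2 .$$
Each of the other three steps takes effort at most $\pi^2/\delta$. On a checked block we therefore have
$$\int_{I_j}\big(f'^2-a\sin(f-g)\big)\le\frac{3\pi^2}\delta-a(n-6)\delta+\Big(1+\frac92a\delta^2\Big)K_j .$$

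The decision to check $I_j$ is independent of $g$ on $I_j$. If the block is not checked, the gap is uniform modulo $2\pi$, as before. Since $\beta(1+\frac92a\delta^2)<1$ and $(n-6)\delta\ge h/2$, the expected payoff on the block is at most
$$\frac{\pi^2}{3h}+\frac{\pi^2}{2\delta}-\frac h{12\delta^2}.$$
The complete blocks with $j\ge1$ have total length at least $1/3$. So
$$\mathbb ES\le\frac1{\delta^2}\Big(\frac{\pi^2}{n^2}+\frac{\pi^2}{2n}-\frac1{36}\Big)\le-\frac1{60\delta^2}.\qquad∎$$

## 8 Variations of the Game

The authors of [3] suggest replacing the sine by $\sin^3$ or $\arctan$. Lemma 2 handles both, as members of two general classes.

### 8.1 Periodic functions

**Theorem 4.** Let $\phi$ be odd, continuous and $2\pi$-periodic, with $|\phi|\le1$. Let $Q:[0,1]\to\mathbb R$ be the quantile function of $\phi(\Theta)$, where $\Theta$ is uniform on $[-\pi,\pi]$. If $aL\to\infty$ and $aL^2\to0$, then
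$$\frac{V^\pm}a=Q\Big(\frac\delta{\delta+\varepsilon}\Big)+o(1).$$

**Proof:** A uniformly small change in $\phi$ makes a uniformly small change in $V^\pm/a$ and in $Q$. So we may assume that $\phi$ is Lipschitz. After moving a constant into $a$, we may assume that it is 1-Lipschitz. Since $\phi$ is continuous and odd, $Q$ is continuous and $Q(1-u)=-Q(u)$.

Let $\lambda=Q(p/(p+q))$ and $G=\{x:-\phi(x)>\lambda\}$. This set is open, and it fills a fraction at most $q/(p+q)$ of each period. If $G$ is empty, put $w=0$. Otherwise, let $w$ be the periodic function with minimum $0$ whose second derivative is $-2/q$ on $G$ and constant off $G$. Because $w''$ has mean zero, that constant lies in $[0,2/p]$. Also $\int_0^{2\pi}|w''|\le8\pi/L$, so $w=O(1/L)$.

The function $W(t,x)=a\lambda(1-t)+w(x)$ satisfies the conditions of Lemma 2 with $G_t=G$. Hence
$$V^+/a\le\lambda+O\big(1/(aL)\big)+30\eta .$$
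By (3), $\lambda=Q(\delta/L)+o(1)$. The lower bound follows from (2). ∎

### 8.2 Functions with limits at infinity

**Theorem 5.** Let $\phi$ be odd and Borel, with $|\phi|\le1$ and $\phi(x)\to1$ as $x\to+\infty$. If $aL\to\infty$ and $L\to0$, then
$$\frac{V^\pm}a=\frac{\delta-\varepsilon}{\delta+\varepsilon}+o(1).$$

Thus $f$ gains $a\,\frac{1/\delta-1/\varepsilon}{1/\delta+1/\varepsilon}+o(a)$. The main term is his expected gain when a bet of size $a$ is settled by Tullock's lottery [9], with the reaction speeds $1/\delta$ and $1/\varepsilon$ as the bids.

**Proof:** Put $\alpha=\min(\sqrt{a/L},L^{-3/2})$ and $R=\sqrt{a/\alpha}$. Then $R\to\infty$, $\alpha L\to\infty$ and $\alpha L^2\to0$. Let
$$\phi_0(x)=\max\big(-1,\min(1,x-2)\big).$$
Uniformly in $x$, we have $\phi(Rx)\ge\phi_0(x)-o(1)$. Dividing both players' functions by $R$ shows that
$$V^+/a\le V_0^+/\alpha+o(1),$$
where $V_0^+$ is the upper value of the game with function $\phi_0$ and coefficient $\alpha$.

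Define $\eta,p,q$ using $\alpha$ in place of $a$. If $q=0$, then $V_0^+/\alpha\le1\le(\delta-\varepsilon)/L+2\eta$, as required. So let $q>0$, in which case $p+q=L$. With $c=c(s)=\sqrt{2s/L}$, define
$$w(s,z)=\begin{cases}s,&z\le-qc,\\ s-(z+qc)^2/q,&-qc\le z\le0,\\ -s+(z-pc)^2/p,&0\le z\le pc,\\ -s,&z\ge pc.\end{cases}$$
This function is $C^1$, with $|w_z|\le2c$ and $w(s,0)=s(p-q)/L$. Since $cc'=1/L$, we have $|w_s|\le1$. For $s\ge s_0=2/L$, we also have $|w_{zs}|\le2c'\le1$.

With $s=s_0+\alpha(1-t)$, put
$$W(t,x)=s_0+w(s,x-3),\qquad G_t=(3-qc(s),\,3).$$
Conditions (i) and (ii) of Lemma 2 hold. To the left of $G_t$, we have $W(t',x)-W(t,x)=-\alpha(t'-t)$. To the right of $G_t$, we have $\phi_0=1$. In both cases (iii) holds.

Finally, $s_0$ and $c(s_0+\alpha)$ are both $o(\alpha)$, so
$$W(0,0)=\alpha\,\frac{p-q}L+o(\alpha)=\alpha\,\frac{\delta-\varepsilon}L+o(\alpha).$$
Lemma 2 gives the upper bound, and (2) gives the lower bound. ∎

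Table 1 compares the three games.

| $\varepsilon/\delta$ | $\sin x$ | $\sin^3x$ | $\frac2\pi\arctan x$ |
|---|---|---|---|
| 1 | $0$ | $0$ | $0$ |
| 2 | $1/2$ | $1/8$ | $1/3$ |
| 3 | $\sqrt2/2$ | $\sqrt2/4$ | $1/2$ |
| 5 | $\sqrt3/2$ | $3\sqrt3/8$ | $2/3$ |

*Table 1: The limit of the faster player's gain divided by $a$, as $aL\to\infty$ and $aL^2\to0$.*

## 9 Future Work

For the sine game with $\delta\le\varepsilon$ and $a\to\infty$, Theorems 2 and 3 determine $V^\pm/a$ up to $o(1)$ when $a\delta^2\to0$ and when $a\delta^2\to\infty$. When $a\delta^2$ tends to a positive constant, we have only bounds. It would be interesting to find the function that connects the two regimes.

We have also not shown that $V^+=V^-$ for every fixed choice of parameters, and we do not expect the error exponents in Theorem 2 to be sharp. Lastly, Theorem 3 suggests studying the limit of the values as $a\to\infty$ with both lags fixed.
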